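# A STEPLENGTH ALGORITHM FOR COORDINATE DESCENT ON NONCONVEX NONDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract.

Coordinate descent with accurate line searches can jam at a nonstationary point, even for a convex piecewise linear function of two variables. We show that a different steplength, together with a random start in an arbitrarily small cube, removes this difficulty for every Lipschitz function which is bounded below. No convexity, separability or piecewise smoothness is needed. The steplength algorithm is a randomized form of doubling and bisection. It uses only exact function values on the current coordinate line, and every nonzero step lowers the function. When the $n$ coordinates are chosen at random, an iterate picked at random from the first $\tilde O(n^{5/2}\delta^{-1}\epsilon^{-3})$ is, in expectation, $(\delta,\epsilon)$-stationary in Goldstein's sense. Cyclic order costs a further factor $n^3$. The total number of function evaluations is also polynomial, although of higher degree.

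## Table of contents.

1. Introduction.
2. Notation.
3. The Steplength Algorithm.
4. Convergence Results.
5. Extension to Locally Lipschitz Functions.
6. Concluding Remarks.

## 1. Introduction.

A coordinate descent method for a function $F$ on $\mathbb R^n$ generates points

$$x^{(k+1)}=x^{(k)}+\alpha^{(k)}e_{i(k)},\qquad F(x^{(k+1)})\le F(x^{(k)}), \tag{1.1}$$

where $e_1,\dots,e_n$ are the coordinate vectors. The indices $i(k)$ are either independent and uniform (*random order*) or run repeatedly through $1,\dots,n$ (*cyclic order*). Since the directions take no account of $F$, everything depends on the steplength $\alpha^{(k)}$.

Murray and Overton [1] studied the choice of steplength for nondifferentiable functions such as

$$F_S(x)=\sum_j\max(0,f_j(x)),\qquad F_M(x)=\max_j f_j(x), \tag{1.2}$$

where the $f_j$ are continuously differentiable and need not be convex. Their algorithms locate the kinks along a line, with the aim of reducing $F$ as much as the allotted effort permits. Convergence in $n$ dimensions is left to the method supplying the directions. We ask how much of that task the steplength algorithm can perform by itself.

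Coordinate directions are a severe test. With exact line searches, (1.1) can stop at a nonoptimal kink of a convex function (Warga [2]), and in cyclic order it can fail on a smooth nonconvex function (Powell [3]).

We prove that a suitable steplength is nevertheless enough, provided that the start is random. Let $F$ be Lipschitz and bounded below. Theorem 1 shows that, in either order, (1.1) attains approximate stationarity in the sense of Goldstein [4], in expectation, after polynomially many exact function evaluations. Every evaluation is on the current line, and only the current point and its value pass from one iteration to the next. The size of the starting region enters the bound through a logarithm.

For this purpose the preference for large reductions must be given up. The algorithm first looks for another point on the line where $F$ is almost as high as at the current point, and moves there if it finds one. Such steps make hardly any progress in $F$. Their effect is to spread out the distribution of the iterate, which keeps it from collapsing onto a kink.

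## 2. Notation.

We write $|\cdot|$ for the Euclidean norm and $t^\pm=\max(\pm t,0)$. Until Section 5, $F$ is bounded below and has Lipschitz constant at most $G$. Its generalized gradient [5] is $\partial F$, and

$$\partial_\delta F(x)=\operatorname{conv}\bigcup_{|z-x|\le\delta}\partial F(z),\qquad m_\delta(x)=\min\{|\xi|:\xi\in\partial_\delta F(x)\}.$$

A point is *$(\delta,\epsilon)$-stationary* if $m_\delta(x)\le\epsilon$. This is the usual criterion in complexity results for Lipschitz functions [6].

For a bounded probability density $\rho$ with bounded support, the entropy $H(\rho)=-\int\rho\ln\rho$ is finite. It is at least $-\ln\sup\rho$ and at most the logarithm of the volume of the support. We use Pinsker's inequality [7], $\|\rho-\tau\|_1^2\le2\int\rho\ln(\rho/\tau)$ for densities $\rho,\tau$, and the elementary inequality

$$(\sqrt u-\sqrt v)^2\le u\ln(u/v)-u+v\qquad(u,v\ge0). \tag{2.1}$$

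Expectation is denoted by $\mathbb E$, and $\tilde O$ hides logarithmic factors.

## 3. The Steplength Algorithm.

### 3.1 The Difficulty with Large Reductions.

An example of the classical kind shows what must be avoided. Let

$$F(u,v)=c|u-v|+|u+v|,\qquad c\ge3.$$

Put $s=u-v$, and start with $u+v>1$ and $s=s_0$. In the region $u+v>\frac12$ we have $m_\delta\ge\sqrt2$ for all $\delta\le\frac14$.

A coordinate step $\alpha$ which does not increase $F$ changes $s$ to a value $s'$ with

$$c(|\alpha|-|s|)\le c|s'|\le c|s|+|\alpha|.$$

Hence $|\alpha|\le3|s|$ and $|s'|\le4|s|$. If $s_0=0$, no method of the form (1.1) can move. Otherwise at least $\log_4(1/(2|s_0|))$ steps are needed to leave the region. A theorem must therefore exclude some starting points, and its bound must grow at least logarithmically as the starting region shrinks.

Now suppose that every step achieves a fixed fraction $\theta>0$ of the greatest reduction available on its line. That reduction is at least $(c-1)|s|$. If $\theta(c-1)\ge4$, then

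$$c|s'|\le c|s|+|\alpha|-4|s|\le(c-1)|s|.$$

The whole path then has length at most $3c|s_0|$. Whenever $|s_0|\le1/(6c)$ the method jams, in any order of the coordinates. Thus a random start alone is not a remedy.

### 3.2 Description of the Algorithm.

The parameters are $G$, a maximum step $h$, a positive integer $J$, and a power of two $M$. They define the *resolutions*

$$\lambda_j=hM^{-2j},\qquad j=1,\dots,J.$$

Given a point $x$ and an index $i$, the next point $y$ is found as follows.

(i) Choose $\lambda$ uniformly from $\lambda_1,\dots,\lambda_J$. Then choose, independently and uniformly, a sign $\sigma=\pm1$, a *level* $\ell\in(F(x)-2G\lambda,F(x))$, and a number $U\in(0,h)$. Let the *cap* $a$ be the least of $\lambda,2\lambda,4\lambda,\dots$ which is at least $U$.

Call a point *low* if its function value is less than $\ell$, and *high* otherwise. A segment with one low end and one high end is a *bracket*. Exactly one half of any bracket is again a bracket.

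(ii) Evaluate $F$ at $\hat x=x+\sigma\lambda e_i$. If $\hat x$ is high, return $y=x$. This is a *null step*. Otherwise let $I$ be the bracket with ends $x$ and $\hat x$.

(iii) If $I$ has length $a$, return its low end. This is a *capped step*.

(iv) Otherwise toss a fair coin to select one of the two segments of the line which adjoin $I$ and have the same length. Call it $I'$, and evaluate $F$ at its outer end. If $I'$ is not a bracket, replace $I$ by the bracket $I\cup I'$ and go to (iii).

(v) If $I'$ is a bracket, bisect it repeatedly, keeping the half which is a bracket, until its length is $\lambda$. Return the low end. This is a *level step*.

Except in a null step, $F(y)<\ell<F(x)$. At most $1+4J\log_2M$ evaluations are made.

The step is a multiple of $\lambda_J$ and has length at most $h$. Consequently, if $x$ has a bounded density with bounded support, so does $y$, and the supremum of the density grows by a factor of at most $2M^{2J}+1$. This remains true even if $G$ is not a Lipschitz constant for $F$.

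### 3.3 Comments on the Algorithm.

Convergence theory for coordinate descent normally requires the nondifferentiable part of $F$ to be separable, or imposes a related regularity condition; see Tseng [8]. Nonseparable terms have been handled by dual variables [9] and by smooth approximations [10]. These approaches use the structure of $F$ and change the problem to which the coordinate steps are applied.

For general Lipschitz functions, Audet and Dennis [11] and Riis, Ehrhardt, Quispel and Schönlieb [12] prove asymptotic stationarity for descent methods without derivatives. They use a dense set of directions, and the proofs wait for a direction to fall into a possibly narrow cone of descent. The recent complexity bound of Palmieri, Rinaldi and Shashaani [13], for direct search with random directions and noisy values, contains the factor $\epsilon^{1-n}$. We use only $n$ fixed directions, none of which need lie in such a cone.

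Polynomial bounds are known for methods which gather gradient information throughout a neighbourhood. Zhang, Lin, Jegelka, Sra and Jadbabaie [6] use $\tilde O(\delta^{-1}\epsilon^{-3})$ generalized gradients. Kornowski and Shamir [14] use $O(n\delta^{-1}\epsilon^{-3})$ function values in a nonmonotone method. Our iteration count has the same exponents of $\delta$ and $\epsilon$, while our evaluation count is much larger. What is new is that a polynomial bound holds within the restrictions of (1.1).

Several ingredients have precedents. Random doubling, and moves to the far side of a level set, occur in Neal's slice sampling [15]. The advantage of small reductions was observed experimentally for spin glasses by Parisi [16]. Test vector fields and summed entropy production have been used to analyze Langevin methods [17, 18]. Lemma 3 below uses the familiar division of entropy among scales, as in [19].

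## 4. Convergence Results.

Let $\delta>0$ and $0<\epsilon\le G$. Suppose that $x^{(0)}$ has a density which is at most $r^{-n}$ and is supported in a cube of side $R$. The uniform distribution on a cube of side $r=R$ is the main example. Let $\Delta\ge\mathbb EF(x^{(0)})-\inf F$.

Put $\nu=n$ for random order and $\nu=n^4$ for cyclic order, and define

$$L=\frac{300G}{\epsilon},\quad K=\nu L^2,\quad \Lambda=\frac{4\sqrt n}{\delta},\quad h=\frac{K}{nL\Lambda},\quad \beta=\frac{K\log_2K}{Gh}. \tag{4.1}$$

Let $N$ be the least multiple of $n$ such that

$$\frac NK\ge\max\Big\{1,\ \beta\Delta,\ n\ln\frac{R+4Nh}{r}\Big\}. \tag{4.2}$$

Finally, let $J=\lceil160NK\rceil$, and let $M$ be the least power of two with $M\ge18nK$. Note that $1\le\Lambda h\le M$, so that $\Lambda\lambda_j\le1/M$ for all $j$.

**Theorem 1.**

*Let $F$ be $G$-Lipschitz and bounded below. With the starting distribution and parameters above, coordinate descent with the steplength algorithm of Section 3.2 satisfies, in either order,*

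$$\frac1N\sum_{k=0}^{N-1}\mathbb E\,m_\delta(x^{(k)})\le\epsilon.$$

*The number of iterations is*

$$N=\tilde O\left(\frac{\nu G^2}{\epsilon^2}\Big(\frac{n^{3/2}\Delta}{\delta\epsilon}+n\Big)\right),$$

*where $r$ and $R$ enter only the logarithmic factor. The total number of function evaluations is $O(N^2K\log K)$.*

By Markov's inequality, an iterate chosen uniformly from the first $N$ is therefore $(\delta,\epsilon/p)$-stationary with probability at least $1-p$.

The proof rests on four lemmas. The first two concern a single iteration. They show that, unless the iteration raises the entropy or lowers $F$, the difference quotients of $F$ have little positive correlation with any Lipschitz vector field. The third allows difference quotients to be replaced by averaged gradients. The fourth supplies a vector field whose correlation with these gradients is at least $m_\delta$.

Consider an iteration in which index $i$ has probability $\pi_i$, independently of the current point. Put $\pi_*=\max_i\pi_i$, which is $1/n$ in random order and $1$ in cyclic order.

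A *run* consists of a point $x$, an index $i$, and the choices $\lambda,\sigma,\ell,a$ and coin tosses made from them. Let $\mu$ be the measure on the set $\Omega$ of runs obtained by giving $x$ Lebesgue measure and the choices their conditional probabilities. If the current point has density $\rho$, the run has distribution $\rho(x)\,d\mu$.

Let $\Omega_0,\Omega_1,\Omega_2$ be the runs ending in null, level and capped steps. We regard $x,\hat x,y,i,\sigma$ as functions of the run, and set

$$\kappa=e^{-\beta(F(x)-F(y))}\ \text{ on }\Omega_2,\qquad \kappa=1\ \text{ elsewhere}.$$

**Lemma 1.**

*(a) There is a $\mu$-preserving involution of $\Omega_1$ which keeps $i$, reverses $\sigma$, and exchanges $\hat x$ with $y$.*

*(b) For every density $\tau$, $\ \int_{\Omega_2}\kappa\,\tau(y)\,d\mu\le1/K$.*

*(c) For every density $\rho$, $\ \int_{\Omega_1}|y-x|\,\rho(x)\,d\mu\le4h\int_{\Omega_2}\rho(x)\,d\mu$.*

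**Proof.**

Given $\lambda$, let $w(a)$ be the probability that the cap equals $a$. For $a=\lambda,2\lambda,\dots,h$ we have

$$\frac a{2h}\le w(a)\le\frac ah. \tag{4.3}$$

Fix $i,\lambda,\ell$. For a bracket $I$ of length $2^t\lambda$ parallel to $e_i$, let $B(I)$ be the bracket of length $\lambda$ obtained from it by bisection. Bisection preserves orientation, that is, the side on which the low end lies.

Suppose the cap is at least $2^t\lambda$. Each doubling in (iv) adjoins a segment which is not a bracket, so bisection retraces the doublings. A run can therefore reach $I$ only if $x$ and $\hat x$ are the high and low ends of $B(I)$. Conversely, from this $x$ and $\hat x$, exactly one sequence of $t$ coin tosses leads to $I$. Moreover $F(x)\ge\ell>F(\hat x)\ge F(x)-G\lambda$. Apart from the null event $\ell=F(x)$, the level thus lies in the interval used in (i), where its density is $1/(2G\lambda)$.

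(a) It follows that, up to null sets, the runs in $\Omega_1$ correspond one-to-one to the data $(i,\lambda,a,\ell,I,I')$, where $I$ and $I'$ are adjoining brackets of a common length $2^t\lambda<a$. Let $z$ be their common end. For fixed discrete choices, $z$ is a translate of $x$. Hence $\mu$ has density

$$\frac{\pi_i}{J}\,w(a)\,\frac1{4G\lambda}\,2^{-t-1}$$

with respect to $dz\,d\ell$.

Exchanging $I$ and $I'$ preserves this density. It exchanges the low ends of $B(I)$ and $B(I')$, which are $\hat x$ and $y$. Since adjoining brackets have opposite orientations, it reverses $\sigma$.

(b) A run in $\Omega_2$ is determined by $(i,\lambda,a,\ell,I)$, where $I$ is a bracket of length $a=2^t\lambda$. Describe $I$ by its low end $y$ and one of two orientations. The density of $\mu$ with respect to $dy\,d\ell$ is

$$\frac{\pi_i}{J}\,w(a)\,\frac{2^{-t}}{4G\lambda}\le\frac{\pi_i}{J}\,\frac1{4Gh}.$$

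Here $0<\ell-F(y)\le Ga$ and $\kappa\le e^{-\beta(\ell-F(y))}$. The integral in (b) is thus at most

$$\frac1{2Gh}\sum_{s\ge0}\min\Big(2^{-s}Gh,\frac1\beta\Big)\le\frac{\log_2(\beta Gh)+3}{2\beta Gh}\le\frac1K.$$

The last inequality holds because $\beta Gh=K\log_2K$ and $K\ge64$.

(c) Fix $x,i,\lambda,\sigma,\ell$ with $\hat x$ low. Let $p_t$ be the probability that, if the cap were ignored, $I$ would reach length $2^t\lambda$. A level step from a bracket of this length has probability at most $p_t$ and length at most $2^{t+1}\lambda$. The cap is independent of the coins, so a capped step has probability

$$\sum_{2^t\lambda\le h}w(2^t\lambda)\,p_t\ge\frac1{4h}\sum_{2^t\lambda\le h}2^{t+1}\lambda\,p_t,$$

by (4.3). Integration gives (c). ∎

We next introduce the forward and backward difference quotients

$$q(z)=\frac{F(z+\lambda e_i)-F(z)}\lambda,\qquad \bar q(z)=q(z-\lambda e_i).$$

They depend on $i$ and $\lambda$, are bounded by $G$ in magnitude, and are $(2G/\lambda)$-Lipschitz. Let $\langle\cdot\rangle$ denote the average over $i$, with weights $\pi_i$, and over the $J$ resolutions.

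Given $x,i,\lambda$, a nonzero step with $\sigma=1$ has probability $q^-(x)/(4G)$. One with $\sigma=-1$ has probability $\bar q^+(x)/(4G)$. For integrable $\phi$ we therefore have

$$\int_{\Omega_1\cup\Omega_2}\phi(x,i,\sigma)\,d\mu=\frac1{4G}\int\big\langle q^-\phi(z,i,1)+\bar q^+\phi(z,i,-1)\big\rangle\,dz. \tag{4.4}$$

After a translation this becomes

$$\int_{\Omega_1\cup\Omega_2}\phi(\hat x,i,\sigma)\,d\mu=\frac1{4G}\int\big\langle \bar q^-\phi(z,i,1)+q^+\phi(z,i,-1)\big\rangle\,dz. \tag{4.5}$$

Put $b=\langle q-\bar q\rangle/(4G)$, so that $|b|\le\frac12$.

**Lemma 2.**

*Let the current point $X$ have a bounded density $\rho$ with bounded support. Let the next point $Y$ have density $\tau$, and define*

$$d=H(\tau)-H(\rho)+\beta\,\mathbb E[F(X)-F(Y)]+\mathbb E\,b(Y)+\frac1K. \tag{4.6}$$

*Then $d\ge0$ and $\|\rho-\tau\|_1\le2\sqrt{2d}$. For every $\Lambda$-Lipschitz vector field $V$ with $|V|\le1$,*

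$$\mathbb E\langle(\bar q^+-q^-)V_i\rangle(X)+\mathbb E\langle(q^+-\bar q^-)V_i\rangle(Y)\le4G\Big[11\Lambda h\Big(d+\frac1K\Big)+\sqrt{2\pi_*d}\Big]. \tag{4.7}$$

**Proof.**

Define

$$D_s=\int_{\Omega_s}\Big(\sqrt{\rho(x)}-\sqrt{\kappa\tau(y)}\Big)^2d\mu\quad(s=0,1,2),\qquad D_3=\int_{\Omega_2}\tau(\hat x)\,d\mu.$$

By (2.1), and because $-\ln\kappa\le\beta(F(x)-F(y))$ on all of $\Omega$,

$$D_0+D_1+D_2\le H(\tau)-H(\rho)+\beta\,\mathbb E[F(X)-F(Y)]-1+\int_\Omega\kappa\tau(y)\,d\mu.$$

On $\Omega_0$ we have $y=x$. On $\Omega_1$, Lemma 1(a) lets us replace $y$ by $\hat x$ in the last integral. On $\Omega_2$ we use Lemma 1(b). Since $\int_\Omega\tau(x)\,d\mu=1$, this gives

$$\int_\Omega\kappa\tau(y)\,d\mu+D_3\le1+\int_{\Omega_1\cup\Omega_2}\big(\tau(\hat x)-\tau(x)\big)\,d\mu+\frac1K.$$

By (4.4) and (4.5), the integral on the right equals $\mathbb E\,b(Y)$. Hence

$$D_0+D_1+D_2+D_3\le d. \tag{4.8}$$

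In particular $d\ge0$. From every point a null step has probability at least $\frac12$, so

$$\|\rho-\tau\|_1\le2\|\sqrt\rho-\sqrt\tau\|_2\le2\sqrt{2D_0}\le2\sqrt{2d}.$$

Also, by Lemma 1(b), the probability $P$ of a capped step satisfies

$$P=\int_{\Omega_2}\rho(x)\,d\mu\le2D_2+2\int_{\Omega_2}\kappa\tau(y)\,d\mu\le2\Big(d+\frac1K\Big). \tag{4.9}$$

By (4.4) and (4.5), the left side of (4.7), divided by $4G$, equals

$$-\int_{\Omega_1\cup\Omega_2}\sigma\big[V_i(x)\rho(x)+V_i(\hat x)\tau(\hat x)\big]\,d\mu.$$

The contribution of $\Omega_2$ is at most $P+D_3$. Applying the involution to the second term, we can write the contribution of $\Omega_1$ as

$$\int_{\Omega_1}\sigma\big[V_i(y)-V_i(x)\big]\rho(x)\,d\mu+\int_{\Omega_1}\sigma V_i(y)\big[\tau(y)-\rho(x)\big]\,d\mu. \tag{4.10}$$

The first integral is at most $4\Lambda hP$, by Lemma 1(c).

For the second, the involution and (4.5) give

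$$\int_{\Omega_1}V_i(y)^2\tau(y)\,d\mu\le\frac12\sum_i\pi_i\,\mathbb E\,V_i(Y)^2\le\frac{\pi_*}2.$$

Use $|u-v|\le2\sqrt v\,|\sqrt u-\sqrt v|+(\sqrt u-\sqrt v)^2$ with $u=\rho(x)$ and $v=\tau(y)$. The Cauchy–Schwarz inequality then bounds the second integral in (4.10) by $\sqrt{2\pi_*D_1}+D_1$.

The total is at most $(4\Lambda h+1)P+d+\sqrt{2\pi_*d}$. Now (4.7) follows from (4.9) and $\Lambda h\ge1$. ∎

At a kink, the vector of coordinate difference quotients may be far from every generalized gradient, and $b$ may be large. The next lemma shows that a distribution whose entropy is not too small can be affected in this way at only a small proportion of the resolutions. This is why $\lambda$ is random.

For $j=1,\dots,J+1$, partition $\mathbb R^n$ by the standard grid of cubes of side $hM^{1-2j}$. These partitions are nested. Let $\rho^{[j]}$ be the density obtained by averaging $\rho$ over each cube of the $j$th partition.

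**Lemma 3.**

*Let $X$ have a bounded density $\rho$ with bounded support, and suppose that*

$$H(\rho^{[1]})-H(\rho)\le5N/K. \tag{4.11}$$

*Let $\psi_j$ be $(2G/\lambda_j)$-Lipschitz functions with $|\psi_j|\le G$. Let $v$ be a $\Lambda$-Lipschitz function with $|v|\le1$, and let $u\in[-1,1]^n$. Then*

$$\frac1J\sum_{j=1}^J\Big|\mathbb E\big[(\psi_j(X+\lambda_ju)-\psi_j(X))\,v(X)\big]\Big|\le\frac GK.$$

**Proof.**

Put $\phi_j(z)=(\psi_jv)(z+\lambda_ju)-(\psi_jv)(z)$. The $j$th expectation differs from $\int\phi_j\rho$ by at most $G\Lambda\lambda_j\sqrt n\le Gn/M$. The function $\phi_j$ is bounded by $2G$ in magnitude and is $(6G/\lambda_j)$-Lipschitz. We estimate $\int\phi_j\rho$ in three parts.

First, the cubes of partition $j+1$ have side $\lambda_j/M$, so

$$\Big|\int\phi_j\,(\rho-\rho^{[j+1]})\Big|\le\frac{6Gn}M.$$

Second, $\rho^{[j]}$ is a mixture of uniform densities on cubes of side $M\lambda_j$. Translation by $\lambda_ju$ changes each of these by at most $2n/M$ in $L^1$. Thus

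$$\Big|\int\phi_j\,\rho^{[j]}\Big|\le\frac{2Gn}M.$$

Third, because the partitions are nested,

$$\eta_j:=\int\rho^{[j+1]}\ln\frac{\rho^{[j+1]}}{\rho^{[j]}}=H(\rho^{[j]})-H(\rho^{[j+1]}).$$

Pinsker's inequality gives

$$\Big|\int\phi_j\,(\rho^{[j+1]}-\rho^{[j]})\Big|\le G\sqrt{8\eta_j}.$$

Averaging does not decrease entropy, so $\sum_j\eta_j\le5N/K$ by (4.11). The quantity to be estimated is therefore at most

$$G\Big(\frac{9n}M+\sqrt{\frac{40N}{KJ}}\Big).$$

By the choice of $M$ and $J$, each term in parentheses is at most $1/(2K)$. ∎

Let $g_j(x)$ be the mean of $\nabla F$ over the cube $x+[0,\lambda_j]^n$, and put $\Gamma=J^{-1}\sum_jg_j$. The gradient exists almost everywhere by Rademacher's theorem, and $|\Gamma|\le G$.

**Lemma 4.**

*There is a $\Lambda$-Lipschitz vector field $V$ with $|V|\le1$ such that $\Gamma(x)^TV(x)\ge m_\delta(x)$ for all $x$.*

**Proof.**

Let $\xi(z)$ be the element of least norm in $\partial_{\delta/2}F(z)$. This is a Borel function, since $\partial_{\delta/2}F$ is bounded and has a closed graph and convex values. Put $W=\xi/|\xi|$, with $W=0$ where $\xi=0$. Let $V(x)$ be the mean of $W$ over the ball of radius $\delta/4$ about $x$.

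Suppose that $z$ and $z'$ lie in this ball and that $F$ is differentiable at $z'$. Then $\nabla F(z')\in\partial_{\delta/2}F(z)\subseteq\partial_\delta F(x)$. The least norm property gives

$$\nabla F(z')^TW(z)\ge|\xi(z)|\ge m_\delta(x).$$

The cubes defining $\Gamma(x)$ lie in the ball, because $\Lambda\lambda_j\le1$. Averaging over $z$ and $z'$ proves the inequality.

Let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. Two balls of radius $\delta/4$ whose centres are a distance $t$ apart have a symmetric difference of relative volume at most $(2\omega_{n-1}/\omega_n)(4t/\delta)$. The factor $2\omega_{n-1}/\omega_n$ is $n$ times the mean of $|\theta_1|$ over unit vectors $\theta$, and so is at most $\sqrt n$. Hence $V$ is $\Lambda$-Lipschitz. ∎

**Proof of Theorem 1.**

Let $\rho_k$ be the density of $x^{(k)}$. Let $d_k$ and $b_k$ be the quantities $d$ and $b$ for the iteration from $x^{(k)}$ to $x^{(k+1)}$.

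We first show that (4.11) holds for $\rho_0,\dots,\rho_N$. The support of $\rho_k^{[1]}$ lies in a cube of side $R+4Nh$. Since $H(\rho_0)\ge n\ln r$, condition (4.2) gives

$$H(\rho_k)\le H(\rho_k^{[1]})\le H(\rho_0)+N/K\qquad(0\le k\le N). \tag{4.12}$$

This settles the case $k=0$.

Whenever (4.11) holds for $\rho_{l+1}$, Lemma 3 with $\psi_j=q$, $u=-e_i$ and $v=1$ yields

$$\mathbb E\,b_l(x^{(l+1)})\le1/K. \tag{4.13}$$

Suppose that (4.11) holds for all indices less than $k$. Sum the inequalities $d_l\ge0$ over $l<k$, using (4.13) for $l<k-1$ and $b_{k-1}\le\frac12$ for the last term. We obtain

$$H(\rho_k)\ge H(\rho_0)-\beta\Delta-\frac{2N}K-\frac12\ge H(\rho_0)-\frac{4N}K.$$

Together with (4.12), this proves (4.11) for $\rho_k$ and completes the induction.

We may now sum (4.6) over all iterations. By (4.2), (4.12) and (4.13),

$$\frac1N\sum_{k<N}d_k\le\frac4K,\qquad\text{and hence}\qquad\frac1N\sum_{k<N}\sqrt{2d_k}\le\sqrt{\frac8K}. \tag{4.14}$$

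Take $V$ from Lemma 4. We next replace the difference quotients in (4.7) by components of $\Gamma$. Observe that

$$(\bar q^+-q^-)-q=\bar q^+-q^+,\qquad (q^+-\bar q^-)-q=q^--\bar q^-.$$

Lemma 3 applies to these differences with $\psi_j=q^\pm$, $u=-e_i$ and $v=V_i$.

Furthermore, integration along $e_i$ shows that the $i$th component of $g_j(z)$ is the mean of $q(z+\lambda_ju)$ over $u\in[0,1]^n$ with $u_i=0$. Here $q$ is taken at resolution $\lambda_j$. Lemma 3 applies with $\psi_j=q$ for each such $u$.

Each expectation on the left of (4.7) is therefore within $2G/K$ of the corresponding expectation of $\sum_i\pi_i\Gamma_iV_i$. Since $\Lambda h\ge1$, we conclude that

$$\sum_i\pi_i\,\mathbb E\big[(\Gamma_iV_i)(x^{(k)})+(\Gamma_iV_i)(x^{(k+1)})\big]\le4G\Big[12\Lambda h\Big(d_k+\frac1K\Big)+\sqrt{2\pi_*d_k}\Big]. \tag{4.15}$$

*Case (i): random order.* Here $\pi_i=1/n$. By Lemma 4, the left side of (4.15) is at least $\mathbb E\,m_\delta(x^{(k)})/n$. Average over $k$, and use (4.14), $n\Lambda h/K=1/L$ and $K=nL^2$. The result is

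$$\frac1N\sum_{k<N}\mathbb E\,m_\delta(x^{(k)})\le\frac{240G}L+\frac{4\sqrt8\,G}L\le\epsilon.$$

*Case (ii): cyclic order.* Divide the iterations into consecutive cycles of length $n$. For one cycle $C$, put $T=\sum_{l\in C}2\sqrt{2d_l}$. By Lemma 2, any two of the densities occurring in the cycle, including the final one, differ by at most $T$ in $L^1$.

Fix $k\in C$. Since $|\Gamma_iV_i|\le G$, we can replace both iterates in each of the $n$ inequalities (4.15) for this cycle by $x^{(k)}$, at a cost of $2GT$ per inequality. Each coordinate occurs once in the cycle. Adding the inequalities and using Lemma 4 gives

$$\mathbb E\,m_\delta(x^{(k)})\le nGT+2G\sum_{l\in C}\Big[12\Lambda h\Big(d_l+\frac1K\Big)+\sqrt{2d_l}\Big].$$

Average over $k$ and over the cycles. By (4.14) and $K=n^4L^2$,

$$\frac1N\sum_{k<N}\mathbb E\,m_\delta(x^{(k)})\le\frac{120G}L+2G(n^2+n)\sqrt{\frac8K}\le\frac{(120+4\sqrt8)G}L\le\epsilon.$$

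Finally, (4.1) gives $\beta=1200\,n^{3/2}(\log_2K)/(\delta\epsilon)$, so the estimate for $N$ follows from (4.2). Each iteration uses at most $1+4J\log_2M=O(NK\log K)$ evaluations. ∎

## 5. Extension to Locally Lipschitz Functions.

The functions (1.2) need not be globally Lipschitz, and $G$ and $\Delta$ may be unknown. Both points can be dealt with if only an asymptotic result is required.

Start uniformly in a cube $Q$, and run the method in stages $s=1,2,\dots$, each beginning where the previous one ended. In stage $s$, use the parameters of Section 4 with $G=\Delta=s$ and $\delta=\epsilon=1/s$. After each stage, replace $R$ by $R+2Nh$ and $r^{-n}$ by $(2M^{2J}+1)^Nr^{-n}$. By the last paragraph of Section 3.2, these are valid bounds for the next starting distribution. The entire schedule is independent of $F$.

**Theorem 2.**

*Let $F$ be locally Lipschitz, and suppose that $\{x:F(x)\le c\}$ is bounded for some $c>\max_QF$. In either order, with probability one, the staged method has a cluster point $x^*$ with $0\in\partial F(x^*)$, and $F(x^{(k)})$ decreases to $F(x^*)$.*

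**Proof.**

All levels used by the algorithm are below $c$. Replacing $F$ by $\min(F,c)$ therefore leaves the iterates unchanged. It also leaves the generalized gradient unchanged wherever $F<c$. The new function is globally Lipschitz and bounded below, so Theorem 1 applies to it in all sufficiently late stages.

Let $Z_s$ be the least value of $m_{1/s}$ at an iterate of stage $s$. Then $\mathbb EZ_s\le1/s$ for large $s$. By Fatou's lemma, $\liminf Z_s=0$ with probability one.

The iterates are bounded. We can thus select iterates, from stages $s\to\infty$, which converge to a point $x^*$ and at which $m_{1/s}\to0$. Since $\partial F$ is upper semicontinuous with compact convex values [5], it follows that $0\in\partial F(x^*)$. The last assertion follows from monotonicity. ∎

Subject to the level set condition, this covers $F_S$, $F_M$, and the $\ell_1$, $\ell_\infty$ and exact penalty functions of [1]. The individual $f_j$ need not be available.

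## 6. Concluding Remarks.

Jamming is usually attributed to the directions of search, and is treated by enlarging the set of directions or by collecting nearby gradients. Theorem 1 shows that, for approximate stationarity from a random start, the steplength alone can overcome it. Section 3.1 shows that both the random start and the acceptance of very small reductions have a necessary role.

The result concerns complexity in exact arithmetic, and no numerical performance is claimed. The constants are large and the finest resolutions are exponentially small. For fixed $G$ and $\Delta$ and for $\delta,\epsilon\le1$, the evaluation count in random order is $\tilde O(n^6\delta^{-2}\epsilon^{-8})$. The gap between this and the iteration count comes from doubling and bisecting across so many scales. For functions of the form (1.2), it would be natural to locate the level crossings by safeguarded interpolation of the kind used in [1]. We have not determined whether this can be done while retaining the symmetry of Lemma 1.
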